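# A Square-Root Law for the Worst-Case Iteration Count of the In-Crowd Algorithm on Noisy Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The in-crowd algorithm solves basis pursuit denoising by repeatedly admitting the $L$ most useful atoms, re-solving and pruning. We determine how many iterations it can need when the dictionary is arbitrary and the only randomness is Gaussian noise in the data. Suppose that there are $N$ unit-norm atoms and that the solution has at most $p$ nonzeros. Assume exact arithmetic, fixed $L$, and data whose norm exceeds the noise level and the regularization parameter by at most a fixed power of $N$. We prove that the algorithm stops after $N^{O(\sqrt p)}$ iterations with high probability, however coherent the dictionary is. The exponent is optimal. For $128\le p\le\sqrt{N/L}$ we construct problems, with a large polynomial signal-to-noise ratio and each atom repeated $L$ times, that take $N^{\Omega(\sqrt p)}$ iterations from the usual zero start. Homotopy gets no such protection from noise: it can need $N^{\Omega(p)}$ steps even if every measurement is changed by up to 10%.**

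***Index Terms*—Algorithms, basis pursuit denoising, computational complexity, optimization methods, smoothed analysis.**

## I. Introduction

### A. Counting In-Crowd Iterations

Basis pursuit denoising (BPDN) [2], also known as the Lasso [3], explains data $\mathbf y\in\mathbb R^M$ by a few columns of an $M\times N$ dictionary $\mathbf A$. It does so by minimizing

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\|\mathbf x\|_1,\qquad\lambda>0.\tag{1}$$

The in-crowd algorithm of Gill, Wang and Molnar [1] finds an exact minimizer while consulting the whole dictionary only once per iteration. Each iteration admits at most $L$ atoms, so a solution with $p$ nonzeros requires at least $\lceil p/L\rceil+1$ consultations.

The ratio of the actual count to this minimum is called $k_{\rm out}$ in [1]. It stayed below 7 in the benchmarks for which it was reported. Whether it grows with the problem size was left open, and the termination proof rests only on the finiteness of the number of supports.

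We settle the worst-case order of growth for an arbitrary dictionary and noisy data. For fixed $L$ and polynomially bounded scale ratios, the iteration count is $N^{\Theta(\sqrt p)}$ in the range $128\le p\le\sqrt{N/L}$. The upper bound holds for every $p$ and does not involve $M$.

### Notation

The atoms $A_j$ have unit $l_2$ norm, and $\|\cdot\|$ without a subscript is the $l_2$ norm. The residual of $\mathbf x$ is $\mathbf r=\mathbf y-\mathbf A\mathbf x$. The *excess* of atom $j$ is $v_j=|\langle A_j,\mathbf r\rangle|-\lambda$.

Let $\mathbf x^*$ be a minimizer of (1) with the fewest nonzeros, let $p$ be their number, and let $\mathbf r^*$ be its residual. The atoms used by $\mathbf x^*$ are linearly independent. We write $n=2N+1$. In the proofs, $O(\cdot)$ hides only absolute constants.

### B. Organization of the Manuscript

Section II explains the noise model and Section III reviews earlier bounds. Section IV gives the upper and lower iteration bounds, whose proofs are completed in Appendices A and B. Section V treats homotopy. Section VI draws the consequences for $k_{\rm out}$ and lists the limits of the results.

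## II. Motivation and Background

The in-crowd algorithm was designed to locate light sources in three dimensions [1]. In that application the optics fix the dictionary, and neighboring locations give almost parallel atoms. Incoherence assumptions are therefore unavailable. Analyses that randomly perturb the dictionary are also unsuitable, since the perturbation removes the near-dependencies that make the problem hard.

The measurements, on the other hand, really are random. We assume that

$$\mathbf y=\mathbf y_0+\boldsymbol\eta,\qquad\boldsymbol\eta\sim\mathcal N(\mathbf 0,\Sigma),\qquad\Sigma\succeq\sigma^2\mathbf I,\quad\sigma>0,\tag{2}$$

where $\mathbf A$, $\mathbf y_0$ and $\lambda$ are arbitrary but fixed before the noise is drawn. This includes the multiplicative Gaussian noise of [1] whenever no noiseless measurement is zero.

## III. Earlier Iteration Bounds

Without noise, methods of this type can be very slow. The model for such results is the Klee–Minty cube [4] and its generalization to deformed products [5]. De Loera, Haddock and Rademacher [6] gave an exponential example for Wolfe's minimum-norm-point method. Disser and Mosis [7] did so for its most-violated insertion rule and for the Lawson–Hanson algorithm, both close relatives of the in-crowd algorithm with $L=1$. The homotopy path [8] can also be exponentially long [9], as can the path of a support vector machine [10].

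Upper bounds usually concern approximate solutions or depend on conditioning. Examples are the rates for fully corrective Frank–Wolfe [11] and for working-set Lasso solvers [12], [13]. Kitahara and Mizuno [14] bound Dantzig's simplex rule by the ratio of the largest to the smallest positive entry of a basic solution. Under (2), a union bound over supports of size $O(p)$ controls that ratio only to within $N^{O(p)}$.

Smoothed analysis gives polynomial bounds for the shadow simplex method [15] and the Lasso path [16] when the matrix is perturbed. With perturbed right-hand sides, polynomial bounds are known for shadow methods that use a random auxiliary objective [17], [18]. The subexponential pivot rules of [19], [20] likewise rely on their own randomization. The in-crowd algorithm makes no random choices.

Our upper bound borrows the geometric-decrease argument of [14]. It also borrows from the smoothed analysis of local search [21], [22] the idea of weighing the number of move sequences against the rank of the coincidences they require. The closest precedent for our lower bound is due to Christ and Yannakakis [23], whose hard instances for policy iteration survive all small perturbations of their nonzero parameters. Our mechanism is different: the algorithm is made to measure the noise and cancel it.

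## IV. In-Crowd Optimization on Noisy Data

### A. The Algorithm

We use the following condensed form of the procedure in [1].

Step 1) Set $\mathbf x_0=\mathbf 0$ and $t=0$.

Step 2) Compute the residual $\mathbf r_t$ and the excesses $v_{t,j}$. Stop if none is positive.

Step 3) Let $J_t$ hold the $L$ atoms of largest positive excess, or all such atoms if there are fewer. Ties go to the smaller index.

Step 4) Let $I_t$ be the support of $\mathbf x_t$. Let $\mathbf x_{t+1}$ minimize $f$ over vectors supported on $I_t\cup J_t$. Increase $t$ and return to Step 2).

Arithmetic is exact. We assume that Step 4) returns a minimizer whose atoms are linearly independent. One always exists, and a unique minimizer always has this property. Let $T$ be the number of executions of Step 4), and let $\Delta_t=f(\mathbf x_t)-f(\mathbf x_{t+1})$.

Call $\mathbf x$ *stationary* if $\langle A_j,\mathbf r\rangle=\lambda\,\mathrm{sgn}(x_j)$ on its support. Every iterate is stationary. Expanding the square shows that, for stationary $\mathbf x$ and any $\mathbf x'$ with residual $\mathbf r'$,

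$$f(\mathbf x')-f(\mathbf x)=\tfrac12\|\mathbf r'-\mathbf r\|^2+\sum_j\big(\lambda|x'_j|-\langle A_j,\mathbf r\rangle x'_j\big).\tag{3}$$

In particular, if every atom used by $\mathbf x'$ has excess at most $v\ge0$ at $\mathbf x$, then

$$f(\mathbf x)-f(\mathbf x')\le v\|\mathbf x'\|_1.\tag{4}$$

Changing only the coefficient of the best atom gives $\Delta_t\ge\frac12(\max_jv_{t,j})^2>0$, as in [1, Appendix A].

### B. Upper Iteration Bound

*Theorem 4.1:* Let $\mathbf A$ be any dictionary with unit-norm atoms, and let $\mathbf y$ follow (2). Fix $Y>0$ and $0<\delta<1$, and put $\Lambda=\max\{1,Y/\lambda,Y/\sigma\}$. With probability at least $1-\delta$, either $\|\mathbf y\|>Y$ or

$$T\le C\,\Lambda^4\delta^{-2}\,(2N+1)^{8\lceil\sqrt p\rceil+L+3},$$

where $C$ is an absolute constant and $p$ is the sparsity of the solution for the observed $\mathbf y$.

If $p=0$ then $T=0$, so assume $p\ge1$. Put

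$$R=\lceil\sqrt p\rceil,\qquad\mu=\tfrac13\delta\sigma n^{-6R-1},\qquad X=\frac{Y^2}{2\lambda}.$$

When $\|\mathbf y\|\le Y$, every $\mathbf x$ with $f(\mathbf x)\le f(\mathbf 0)$ has $\|\mathbf x\|_1\le X$. Appendix A shows that, outside an event of probability $\delta$, the condition $\|\mathbf y\|\le Y$ implies the following.

- Item 1) There is $t_0=O(\Lambda^4n^6\delta^{-2})$ such that every $t\ge t_0$ satisfies $|I_t|\le2p$, and $\Delta_t\ge\frac12v_{t,j}|x_{t+1,j}|$ for all $j\in J_t$.
- Item 2) Call an iteration $t\ge t_0$ *productive* if $|x_{t+1,j}|>\mu$ for some $j\in J_t$. Any $n^{2R}$ consecutive iterations from $t_0$ onward include a productive one.
- Item 3) For a set $J$ of atoms, let $f_J^*$ be the minimum of (1) with those atoms deleted. The positive values of $f(\mathbf x_t)-f^*_J$, over all $t$ with $I_t\cap J=\emptyset$, lie in at most $n$ intervals of the form $[a,\Gamma a]$, where $\ln\Gamma=O(n\Lambda/\delta)$.

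*Proof of Theorem 4.1:* Fix $J$ and consider the productive iterations with $J_t=J$. At each of them $I_t\cap J=\emptyset$, so $G_t=f(\mathbf x_t)-f_J^*\ge0$.

Take $j\in J$ with $|x_{t+1,j}|>\mu$. Item 1) gives $v_{t,j}\le2\Delta_t/\mu$. By Step 3), no atom outside $J$ has a larger excess than $j$. Applying (4) to the minimizer with $J$ deleted yields

$$G_t\le2X\Delta_t/\mu.$$

At the next productive iteration with the same $J$, the gap is therefore at most $(1-\mu/2X)G_t$.

It follows that each interval in Item 3) contains at most $1+(2X/\mu)\ln\Gamma$ of these gaps. At most one gap is zero. There are at most $n^L$ sets $J$, and $2X/\mu\le3\Lambda^2n^{6R+1}/\delta$. Hence the total number of productive iterations is

$$P=O\big(\Lambda^3\delta^{-2}n^{6R+L+3}\big).$$

By Item 2), $T\le t_0+n^{2R}(P+1)$. ∎

### C. Lower Iteration Bound

*Theorem 4.2:* There is an absolute constant $m_0$ with the following property. For all integers $m\ge m_0$, $1\le k<m$ and $L\ge1$, there are a dictionary with unit-norm atoms and a vector $\mathbf y_0$ such that

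$$M\le32(k+1)^2,\qquad N\le17L(k+1)^2m^2.$$

With $\lambda=m^3$, every $\mathbf y$ satisfying $\|\mathbf y-\mathbf y_0\|_\infty\le1$ has $\|\mathbf y\|\le2m^{35}$ and forces

$$T\ge\lfloor m/3\rfloor^k\ge(N/L)^{\sqrt p/60}.$$

Each atom occurs $L$ times in the dictionary.

The proof is in Appendix B. The dictionary contains a counter with $k$ digits, which works only if $4k$ coordinates of the data are correct to precision $m^{-\Theta(k)}$. Noise destroys that precision. The remaining atoms form a filter, in which the greedy choices of Step 3) read off the noise and subtract it. Restoring one coordinate takes $O(k)$ active atoms, so the whole filter takes $O(k^2)$. This is the source of the square root.

*Remark:* Gaussian noise with covariance $m^{-2}\mathbf I$ stays in the cube of Theorem 4.2 with probability at least $1-2Me^{-m^2/2}$, and it gives $\Lambda\le2m^{36}$. Also, $\lambda$ exceeds the $l_2$ norm of every noise vector in the cube. The slow runs thus occur with $\lambda$ above the noise, the regime that [1] found favorable.

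## V. Comparison With Homotopy

Homotopy was the strongest competitor on the noisy, coherent problems of [1]. The next theorem shows that no analogue of Theorem 4.1 holds for it. The proof uses repeated folding, in the spirit of [5], [9], [10].

*Theorem 5.1:* For every $k\ge1$ and every integer $m$ above an absolute constant, there are a dictionary with unit-norm atoms, $M=2k+3$ and $N=k(m+1)+2$, and a positive vector $\mathbf y_0$, with the following property. If each entry of $\mathbf y$ is within 10% of the corresponding entry of $\mathbf y_0$, then the solution path of (1) has at least $m^k$ linear segments above $\lambda=1/3$. For $k\le m$ this is at least $N^{p/15}$.

*Proof:* Use orthonormal vectors $e_0$, $E$, $E'$, and $e_i,e_i'$ for $1\le i\le k$. Put $\beta_i=m^{-3i}$ and

$$w_0=m(e_0-E),\qquad w_i=\tfrac m2\big(E+(e_i-e_i')/\beta_i\big).$$

For $0\le K\le m$, let $e_{i,K}$ be $e_i$ if $K$ is even and $e_i'$ if $K$ is odd. Define

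$$d_{i,K}=e_{i,K}+\beta_i(2Kw_{i-1}-K^2E)=e_{i,K}+O(1/m).$$

The atoms are $E$, $E'$ and

$$A_{i,K}=\tfrac12d_{i,K}+\alpha E+(1-\alpha)E',$$

with $\alpha=\alpha_{i,K}$ chosen to give unit norm. Such a value exists because the norm is below 1 at $\alpha=1/2$. Let $\mathbf y_0$ equal $10k$ on $E,E'$ and 1 elsewhere.

For $t_0\in(0,m)$, put $t_i=m\,\mathrm{dist}(t_{i-1},2\mathbb Z)$. This map sends each open interval between consecutive integers onto $(0,m)$. Hence all $m^k$ sequences $(\lfloor t_0\rfloor,\dots,\lfloor t_{k-1}\rfloor)$ occur with none of $t_0,\dots,t_{k-1}$ an integer. Fix one such $t_0$.

Define a vector $\phi$ with coordinates 1 on $E,E'$, coordinate $1+t_0/m$ on $e_0$, and

$$\langle e_{i,K},\phi\rangle=\beta_i\big(\mathrm{dist}(t_{i-1},K+2\mathbb Z)^2-t_{i-1}^2\big).$$

Then $\langle w_i,\phi\rangle=t_i$, and so

$$\langle A_{i,K},\phi\rangle=1+\tfrac12\beta_i\big(\mathrm{dist}(t_{i-1},K+2\mathbb Z)^2-(K-t_{i-1})^2\big)\in(0,1].$$

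The value 1 is attained exactly for $K=\lfloor t_{i-1}\rfloor$ and $K=\lceil t_{i-1}\rceil$.

We now solve $\mathbf y=\lambda\phi+\mathbf A\mathbf x$ for $\lambda$ and $\mathbf x$, using only these $2k$ atoms and $E,E'$. Consider first the coordinates other than $E,E'$, with unknowns $\lambda(1+t_0/m)$ and $x_{i,K}/2$. The matrix of this square system differs from the identity by $O(1/m)$ in the $l_\infty$ operator norm. All these unknowns therefore lie in $[0.8,1.2]$, and $\lambda\in[0.4,1.2]$. The coefficients of $E,E'$ are then at least $9k-1.2-4.8k>0$.

By (3), $\mathbf x$ is the unique minimizer for this $\lambda$. Its atoms are independent and all other atoms have negative excess, so its support persists on an open interval of $\lambda$. Different sequences give different supports, which yields $m^k$ segments. Finally, $p\le M\le5k$, and $N\le m^3$ when $k\le m$. ∎

## VI. Computational Complexity

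### A. The Growth of $k_{\rm out}$

Fix $L$, let $N$ be large, and take a sparsity budget $128\le p_0\le\sqrt{N/L}$. Apply Theorem 4.2 with

$$m=\lfloor(N/17L)^{1/4}\rfloor,\qquad k=\lfloor\sqrt{p_0/32}\rfloor-1,$$

adding further copies of one atom to reach exactly $N$. With high probability the resulting noisy problem has $p\le p_0$ and takes $N^{\Omega(\sqrt{p_0})}$ iterations, while $\Lambda\le N^9$. By Theorem 4.1, on any problem with polynomial $\Lambda$, it is unlikely that $\|\mathbf y\|\le Y$, $p\le p_0$ and the count exceeds $N^{O(\sqrt{p_0})}$.

So $k_{\rm out}$ is not bounded by a constant, even for noisy data and a sufficiently large fixed sparsity. Its worst case is polynomial in $N$, with a degree that grows as the square root of the sparsity. Noise is responsible for the square root: without it, the degree can be at least linear in $p$ (see the remark ending Appendix B).

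### B. Limits and Questions for Future Investigation

1) The results concern exact termination. Since $\Delta_t\ge\frac12(\max_jv_{t,j})^2$, a run that tolerates excess $v$ stops within $\|\mathbf y\|^2/v^2$ iterations.
2) The bounds are asymptotic, and we have not optimized their constants. The lower bound needs a large polynomial signal-to-noise ratio. We do not know whether it holds at a constant ratio.
3) The exponents match when $L=O(\sqrt p)$. We do not know whether the factor $(2N+1)^L$ is needed for larger batches.

## VII. Conclusion

With fixed batch size and polynomial scale ratios, Gaussian measurement noise alone limits the in-crowd algorithm to $N^{O(\sqrt p)}$ iterations on every dictionary. This order cannot be improved, because a dictionary can lead the algorithm to remove the noise that protects it. Homotopy can need $N^{\Omega(p)}$ steps under comparable noise. The advantage over homotopy observed in [1] on coherent, noisy problems thus has a worst-case counterpart.

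## Appendix A
## Consequences of Noise

Write the noise as $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ plus an independent Gaussian vector, and condition on the latter. We may thus assume $\Sigma=\sigma^2\mathbf I$. We repeatedly use that a Gaussian variable with standard deviation at least $\sigma$ falls within $a$ of a given point with probability at most $a/\sigma$.

A *signed support* $B$ is a set of linearly independent atoms together with a sign vector $\mathbf s$. Define

$$\mathbf x_B=(\mathbf A_B^T\mathbf A_B)^{-1}(\mathbf A_B^T\mathbf y-\lambda\mathbf s),\qquad\mathbf r_B=\mathbf y-\mathbf A_B\mathbf x_B,\qquad f_B=\tfrac12\|\mathbf r_B\|^2+\lambda\langle\mathbf s,\mathbf x_B\rangle.$$

The first two are affine in $\mathbf y$. The third is quadratic in $\mathbf y$, with gradient $\mathbf r_B$.

Each iterate equals $\mathbf x_{B_t}$ for its own signed support $B_t$, so the $B_t$ are distinct. The gradient $\nu$ of the coefficient $x_{B,j}$ with respect to $\mathbf y$ satisfies

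$$\langle\nu,A_j\rangle=1,\qquad\langle\nu,A_i\rangle=0\quad(i\in B,\ i\ne j).\tag{5}$$

Each lemma below excludes an event of probability at most $\delta/3$ and assumes $\|\mathbf y\|\le Y$.

*Lemma A.1:* Item 1) holds. Moreover, from time $t_0$ onward every active atom $j$ has the sign of $\langle A_j,\mathbf r^*\rangle$.

*Proof:* Let $\zeta=\min\{\lambda/2,\ \delta\sigma/(4n^3)\}$. Consider signed supports $B,S$ with $d=|B|-|S|>|S|$. There are $d$ orthonormal vectors $e$ in the span of $\mathbf A_B$ that are orthogonal to the span of $\mathbf A_S$. For each of them, $\langle e,\mathbf r_B\rangle$ is constant in $\mathbf y$, while $\langle e,\mathbf r_S\rangle=\langle e,\mathbf y\rangle$. Thus

$$\Pr(\|\mathbf r_B-\mathbf r_S\|\le\zeta)\le(\zeta/\sigma)^d.$$

There are at most $n^{3d}$ such pairs for each $d$, and $\sum_{d\ge1}(\delta/4)^d\le\delta/3$. We may therefore assume that $\|\mathbf r_B-\mathbf r_S\|\le\zeta$ always implies $|B|\le2|S|$.

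Let $G_t=f(\mathbf x_t)-f(\mathbf x^*)$. By (4), the largest excess is at least $G_t/X$. So $G_{t+1}\le G_t-G_t^2/(2X^2)$, which gives $G_t\le2X^2/t$. Identity (3) at $\mathbf x^*$ then gives $\|\mathbf r_t-\mathbf r^*\|\le2X/\sqrt t$. This is at most $\zeta$ for

$$t\ge t_0=\lceil4X^2/\zeta^2\rceil=O(\Lambda^4n^6\delta^{-2}),$$

and then $|I_t|\le2p$.

Since $\zeta<\lambda$, any correlation $\langle A_j,\mathbf r_t\rangle$ of magnitude at least $\lambda$ has the sign of $\langle A_j,\mathbf r^*\rangle$. This proves the claim about signs. It also turns (3), applied at $\mathbf x_t$ with $\mathbf x'=\mathbf x_{t+1}$, into

$$\sum_{j\in J_t}v_{t,j}|x_{t+1,j}|=\Delta_t+\tfrac12\|\mathbf r_{t+1}-\mathbf r_t\|^2.$$

No atom of $I_t$ has positive excess at $\mathbf x_{t+1}$. Applying (3) in the other direction therefore bounds the last term by $\Delta_t$. ∎

*Lemma A.2:* If the conclusions of Lemma A.1 hold, so does Item 2).

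*Proof:* For any integer $R\ge1$, an *$R$-chain* consists of signed supports $C_1,\dots,C_R$ and distinct atoms $j_1,\dots,j_R$ such that

$$|C_1|\le2R^2,\qquad|C_{a+1}\setminus C_a|<R,\qquad j_a\in C_b\ \text{ for }a\le b.$$

Building the sets in order takes at most $2R^2+(R-1)^2$ additions and no more deletions than that. Including separators and the $j_a$, a chain is described by a word of length $6R^2$ over $n$ symbols. So there are at most $n^{6R^2}$ chains.

Let $\nu_a$ be the gradient of $x_{C_a,j_a}$. By (5), the unit vector $A_{j_a}$ is orthogonal to $\nu_{a+1},\dots,\nu_R$ and has inner product 1 with $\nu_a$. Hence $x_{C_a,j_a}$ has standard deviation at least $\sigma$, conditionally on the later coefficients in the chain.

Put $\mu_R=\frac13\delta\sigma n^{-6R-1}$. The probability that some chain, for some $R$, has all $|x_{C_a,j_a}|\le\mu_R$ is at most

$$\sum_{R\ge1}n^{6R^2}(\mu_R/\sigma)^R=\sum_{R\ge1}\Big(\frac{\delta}{3n}\Big)^R\le\frac\delta3.$$

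Exclude this event, and now take $R=\lceil\sqrt p\rceil$.

A stretch of $n^{2R}$ iterations visits more than $n^{2R-1}$ distinct supports of some one size. At most $n^{2R-2}$ of these differ from the earliest of them by fewer than $R$ additions. So the stretch contains times $t'<t''$ with $|B_{t''}\setminus B_{t'}|\ge R$. Choose them with $t''-t'$ minimal.

Pick $R$ atoms of $B_{t''}\setminus B_{t'}$. Order them as $j_1,\dots,j_R$ by the times $t'<t_1\le\dots\le t_R\le t''$ at which they last entered the support. Then $j_a\in B_{t_b}$ for $a\le b$. Minimality gives $|B_{t_{a+1}}\setminus B_{t_a}|<R$, and Item 1) gives $|B_{t_1}|\le2R^2$.

This is an $R$-chain, so $|x_{t_a,j_a}|>\mu$ for some $a$. Signs do not change after $t_0$, so $j_a\in J_{t_a-1}$. Iteration $t_a-1$ is therefore productive. ∎

*Lemma A.3:* Item 3) holds.

*Proof:* Put $\rho=\delta\sigma/(9^{N+1}N)$. For signed supports $B,S$, the quadratic $q=f_B-f_S$ has gradient $\mathbf r_B-\mathbf r_S$, which lies in the column space of $\mathbf A$.

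Restrict $q$ to a line with unit direction $e$. It is constant or has at most two complex roots. At any point farther than $\rho$ from their real parts, $|\partial_eq|\le2|q|/\rho$. This inequality thus fails at $\mathbf y$ with probability at most $2\rho/\sigma$. Let $e$ range over an orthonormal basis of the column space. Also, by (5), each $x_{B,j}$ has standard deviation at least $\sigma$.

There are at most $3^N$ signed supports. So, outside an event of probability $3N9^N\rho/\sigma=\delta/3$, all $B$, $S$ and $j\in B$ satisfy

$$\|\mathbf r_B-\mathbf r_S\|\le2\sqrt N\,|f_B-f_S|/\rho,\qquad|x_{B,j}|\ge\rho.\tag{6}$$

Fix $J$, and let $S$ be the signed support of a sparsest minimizer with $J$ deleted. Suppose $I_t\cap J=\emptyset$ and $G=f(\mathbf x_t)-f_J^*>0$. By (3),

$$G=\tfrac12\|\mathbf r_t-\mathbf r_S\|^2+\sum_{j\in I_t}\gamma_j|x_{t,j}|,\qquad\gamma_j=\lambda-\mathrm{sgn}(x_{t,j})\langle A_j,\mathbf r_S\rangle\ge0.$$

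If $G\le\rho^2/(4N)$, then (6) bounds the first term by $G/2$. In that case $G\in[\rho\gamma,2X\gamma]$, where $\gamma=\max_{j\in I_t}\gamma_j$ is one of at most $2N$ numbers determined by $S$. Otherwise $G\in[\rho^2/(4N),Y^2/2]$.

Each of these $n$ intervals has endpoint ratio at most $\Gamma=2N\Lambda^2(\sigma/\rho)^2$. Finally, $\ln\Gamma=O(N+\ln(\Lambda/\delta))$. ∎

## Appendix B
## A Dictionary That Cancels Noise

We prove Theorem 4.2. Throughout, $m$ is sufficiently large and $k<m$.

### A. An Auxiliary Problem

We first construct an instance of

$$\min_{\mathbf z\ge0}\ \tfrac12\|\mathbf b-\mathbf D\mathbf z\|^2+\langle\mathbf c,\mathbf z\rangle,\tag{7}$$

with atoms $d_j$, costs $c_j$, residual $\theta=\mathbf b-\mathbf D\mathbf z$ and excesses $\langle d_j,\theta\rangle-c_j$. Costs are zero unless stated otherwise.

A *move* admits one atom of largest positive excess, re-solves and prunes. To verify a move, it suffices to exhibit independent atoms in the enlarged set with positive coefficients and zero excess, such that any omitted atom has negative excess. This identifies the unique solution of the subproblem.

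### B. The Digits

Put $\tau=m^{-3}$, $\gamma=1+1/m$, $\epsilon=m^{-2k-5}$ and $\beta_i=m^{2(i-k)}$. Define

- $\tau_K=\tau(1+K\tau)$ for $1\le K<m$, with $\tau_0=\tau_m=0$;
- $\kappa_K=1-(\tau_1+\dots+\tau_{K-1})$ for $2\le K\le m$, with $\kappa_0=\kappa_1=0$;
- $\omega_0=\tau^{-2}$, $\omega_1=\tau^{-1}$, and $\omega_K=1$ for $K\ge2$.

Digit $i$, for $1\le i\le k$, has four coordinate vectors $g^i,e^i_0,e^i_1,e^i_2$. Subscripts on $e$ are read modulo 3. The digit has three *slack* atoms $\tau^{-1}e^i_l$ and the *track* atoms

$$d^i_K=\omega_K\big(g^i+\tau_Ke^i_{K+1}-\kappa_Ke^i_K-K\gamma\tau\,e_0^{i+1}\big),\qquad0\le K\le m.$$

For $i=k$, the last term is omitted and the cost is $-\omega_KK\epsilon$.

Write $h=-\langle g^i,\theta\rangle$ and $\phi^i_l=-\langle e^i_l,\theta\rangle$. The *drive* of digit $i$ is $a_i=\gamma\tau\phi_0^{i+1}$, with $a_k=\epsilon$. Suppressing $i$, slack $l$ has excess $-\phi_l/\tau$, and track $K$ has excess

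$$\omega_K(Ka-h-\tau_K\phi_{K+1}+\kappa_K\phi_K).\tag{8}$$

We use the following configurations of four active atoms, where $1\le q<m$:

- $Z_0$: track 0 and all slacks;
- $Z_m$: track $m$ and all slacks;
- $P_q$: tracks $q-1,q$ and the slacks other than $q+1$;
- $Q_q$: tracks $q,q+1$ and the slacks other than $q+1$.

In each configuration, the drive and the condition that active atoms have zero excess determine $h$ and the $\phi_l$.

*Lemma B.1:* Let $a>0$. In each transition of

$$Z_0\to P_1\to Q_1\to P_2\to\cdots\to Q_{m-1}\to Z_m,\tag{9}$$

the entering atom has the largest excess in the digit, equal to $(a/\tau)(1+O(m^{-2}))$. The leaving atom has negative excess afterward. For $a<0$ the same holds for $Z_m\to Z_0$, with entering excess $m|a|/\tau^2$. No excess in the digit is positive at $Z_0$ if $a\le0$, or at $Z_m$ if $a\ge0$.

*Proof:* At $Z_0$ and $Z_m$ all $\phi_l$ vanish, and (8) equals $\omega_KKa$ and $\omega_K(K-m)a$, respectively. This proves every claim about excesses in these two configurations. Now let $a>0$.

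At $P_q$ we have $h=(q-1)a$ and $\phi_{q+1}=a/\tau_q$, while the other $\phi_l$ vanish. The missing slack has negative excess. Tracks 0 and 1 have nonpositive excess. A track $K\ge2$ with $K\not\equiv q+1\pmod3$ has excess at most $ma$. The remaining tracks have excess

$$a(K+\kappa_K/\tau_q-q+1).$$

For $K\ge2$, the sequence $K+\kappa_K/\tau_q$ has increments $1-\tau_K/\tau_q$. These are positive for $K<q$, zero for $K=q$ and negative for $K>q$. Within its residue class, the unique maximum is therefore at $K=q+1$, with excess $a(2+\kappa_{q+1}/\tau_q)$.

At $Q_q$ we have $\phi_{q+1}=-a/(\kappa_{q+1}+\tau_q)$ and $h=qa-\tau_q\phi_{q+1}>qa$. The missing slack has the stated excess. Track $q-1$ has negative excess, tracks 0 and 1 have nonpositive excess, and all other tracks have excess at most $ma$. ∎

*Lemma B.2:* Suppose that the atoms of digit $i$ must combine, on its own coordinates, to

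$$\beta_i(1+O(1/m))\ \text{ on }g^i,\qquad\beta_i\tau(\tfrac12+O(1/m))\ \text{ on each }e^i_l.\tag{10}$$

Then in every configuration the coefficients are uniquely determined and positive.

*Proof:* Call $\omega_Kz_K/\beta_i$ the *weight* of track $K$. The weights sum to $1+O(1/m)$. Each active slack fills what remains on its coordinate. The claim is immediate at $Z_0$ and $Z_m$, since $\tau_0=\tau_m=0$.

At $P_q$, coordinate $e_{q+1}$ gives track $q$ weight $\frac12+O(1/m)$, so track $q-1$ has weight $\frac12+O(1/m)$ too. On the other two $e$ coordinates, the tracks make a nonpositive total contribution. Both slacks are therefore positive.

At $Q_q$, coordinate $e_{q+1}$ gives track $q+1$ weight $\tau(\frac12+O(1/m))$, so track $q$ has weight $1+O(1/m)$. The tracks contribute a nonpositive amount on $e_q$ and $O(\beta_i\tau^2)$ on $e_{q+2}$. Again both slacks are positive. ∎

### C. The Filter

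Split the four coordinates of each digit into two planes. Each plane, with coordinate vectors $e,e'$, receives an ordered list of *items*. An item is a set of vectors in the plane.

Let $\mathcal U$ be a set of $m^2$ equally spaced unit vectors in the plane, and put $\rho_t=2m^{-t/2}$. For each $t=0,\dots,4k+3$, the list contains the four items

$$\{-m\rho_te\},\qquad m\rho_t\,\mathcal U,\qquad\{-m\rho_te'\},\qquad m\rho_t\,\mathcal U.$$

The list ends with the item $\{-\bar w\}$, where $\bar w$ is the projection onto the plane of $\beta_i\big(g^i+\frac\tau2\sum_le^i_l\big)$.

Concatenating the lists gives $F=2k(16k+17)$ items. Item $l$ gets a new coordinate vector $o_l$ and a height $U_l=m^8+4(F-l)$. For each of its vectors $w$, it has the atom $o_l+w/U_l$.

The nominal data $\mathbf b_0$ equal $U_l$ on $o_l$ and zero on all digit coordinates. Let $\|\mathbf b-\mathbf b_0\|_\infty\le1$, and write $b_l=\langle o_l,\mathbf b\rangle$.

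Suppose that some items of a plane $\Pi$ each have one active atom, with vector $w_l$, and the other items have none. Zero excess forces the coefficients $z_l=b_l+\langle w_l,\theta\rangle/U_l$. Let $\ell_\Pi$ be the contribution of the digit atoms to $\mathbf D\mathbf z$ in $\Pi$. Then

$$(\mathbf I+\mathbf H)\theta_\Pi+\ell_\Pi=\xi,\qquad\xi=\mathbf b_\Pi-\sum_l\frac{b_l}{U_l}w_l,\qquad\mathbf H=\sum_l\frac{w_lw_l^T}{U_l^2}.\tag{11}$$

Here $\|w_l\|\le2m$, $\|\mathbf H\|=O(m^{-13})$ and $b_l/U_l=1+O(m^{-8})$. We will always have $\|\theta_\Pi\|=O(m)$, so the $z_l$ stay positive. An inactive atom of an item that already has an active atom has excess

$$\langle w-w_l,\theta\rangle/U_l=O(m^{-7}\|\theta_\Pi\|).\tag{12}$$

*Lemma B.3:* Starting from $\mathbf z=\mathbf 0$, the first $F$ moves activate one atom of each item, in order. Afterward, the vectors $\xi$ have the form (10) on every digit.

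*Proof:* As long as no digit atom is active and $\|\xi\|=O(m)$ in every plane, the atoms of an untouched item $l$ have excess within $3/2$ of $U_l$. All other excesses are $O(m^7)$. So the next item is selected, and its chosen vector maximizes $\langle w,\theta\rangle$.

By (11), for an item $m\rho_t\mathcal U$ the chosen direction is within $O(m^{-2})$ of the direction of $\xi$. Suppose $\|\xi\|\le2\rho_t$ just before the item $\{-m\rho_te\}$. That item changes $\xi$ to $\xi'=\xi+m\rho_te+O(\rho_t/m)$, and

$$\|\xi'\|=m\rho_t+\langle\xi,e\rangle+O(\rho_t/m),\qquad\xi'/\|\xi'\|=e+O(1/m).$$

The following item therefore leaves

$$(\|\xi'\|-m\rho_t)\frac{\xi'}{\|\xi'\|}+O(\rho_t/m)=\langle\xi,e\rangle e+O(\rho_t/m).$$

Up to this error, the pair of items projects $\xi$ onto $e$. The next pair projects onto $e'$. So the four items take $\|\xi\|\le\rho_t$ to $\|\xi\|=O(\rho_t/m)\le\rho_{t+1}$, with $\|\xi\|=O(m)$ in between.

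Initially $\|\xi\|\le\sqrt2<\rho_0$. Before the last item, we thus have $\|\xi\|\le2m^{-2k-2}=2\beta_1\tau/m$. The last item adds $(1+O(m^{-8}))\bar w$, which gives (10). ∎

### D. The Long Run

*Lemma B.4:* The next $4k$ moves put every digit in configuration $Z_0$.

*Proof:* The slacks and the tracks 0 are positive multiples of the $4k$ digit coordinate vectors. Call them *axis atoms*. Suppose that some of them, and no other digit atoms, are active. Then $\theta$ vanishes on their coordinates.

The two entries of $\xi$ in a plane are positive and differ by a factor $O(m^3)$. So (11) shows that the active coefficients are positive. It also shows that each remaining digit coordinate of $\theta$ is $1+O(m^{-10})$ times that of $\xi$.

If some axis atom is inactive, the largest axis excess $V$ is therefore at least $\beta_1/3$. The $g$ coordinates of $\theta$ lie in $[0,\tau^2V]$ and the $e$ coordinates lie in $[0,\tau V]$. Each track $K\ge1$ has excess at most $\tau^{-1}(3\tau^2V+m\epsilon)<V$. By (12), the filter atoms also have excess below $V$. An axis atom is thus admitted next. ∎

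*Lemma B.5:* At least $\lfloor m/3\rfloor^k$ further moves follow.

*Proof:* A digit gives zero drive to the digit below it, except at $P_q$ and $Q_q$ with $3\mid q+1$. In those configurations,

$$a_{i-1}=\gamma a_i(1-O(m^{-2}))\ \text{ at }P_q,\qquad a_{i-1}=-\gamma\tau a_i(1+O(m^{-2}))\ \text{ at }Q_q.\tag{13}$$

In the run described below, all positive drives lie in $[\epsilon,3\epsilon]$, because $k<m$. A digit with nonpositive drive is always at $Z_0$ or $Z_m$. Consequently, every digit coordinate of $\theta$ is $O(\epsilon/\tau)=O(\beta_1\tau/m)$.

This has two consequences. First, by (12), filter excesses are far below $\epsilon/\tau$.

Second, all coefficients are positive. Indeed, the zero-excess conditions determine $\theta$ from digit $k$ downward, and (11) then determines the coefficients from digit 1 upward. If digit $i-1$ has positive coefficients, it contributes $O(m\tau\beta_{i-1})=O(\beta_i\tau/m)$ to coordinate $e_0^i$. Digit $i$ therefore faces (10), and Lemma B.2 applies.

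We prove the following claim by induction on $i$. Suppose that every digit above $i$ is at some $P_q$ with $3\mid q+1$, and that digits $1,\dots,i$ are at $Z_0$. Then the algorithm takes digit $i$ to $Z_m$ in at least $\lfloor m/3\rfloor^i$ moves. It leaves the higher configurations unchanged and returns all lower digits to $Z_0$.

By (13), $a_i$ exceeds each higher drive by a factor of at least $1+1/(2m)$. By Lemma B.1, the next transition of digit $i$ in (9) therefore has priority over every atom of a higher digit. For $i=1$, this proves the claim.

For $i>1$, the lower digits have no positive excess until digit $i$ reaches a $P_q$ with $3\mid q+1$. The induction hypothesis then takes digit $i-1$ to $Z_m$, after which digit $i$ moves to $Q_q$. The drive of digit $i-1$ is now negative, and its track 0 has excess

$$\gamma m(a_i/\tau)(1+O(m^{-2})).$$

This is the largest excess of any atom, so digit $i-1$ returns to $Z_0$. Digit $i$ then continues along (9).

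There are $\lfloor m/3\rfloor$ such values of $q$, which proves the claim. Taking $i=k$ proves the lemma. ∎

### E. Conversion to BPDN

*Proof of Theorem 4.2:* The atoms of (7) satisfy $1\le\|d_j\|\le m^6$ and $|c_j|\le1$, and $\|\mathbf b\|=O(m^9)$. During the run above, every excess has magnitude at most $3m^8$, and $\|\mathbf z\|_1=O(m^{10})$.

Add two coordinates, whose unit vectors $E,E'$ become atoms. Put $s=2m^6$ and $\lambda=m^3$. Replace $d_j$ by $A_j=(d_j/s,\alpha_j,\alpha_j')$, where

$$\alpha_j+\alpha_j'=1-\frac{c_j}{s\lambda},\qquad\alpha_j^2+\alpha_j'^2=1-\frac{\|d_j\|^2}{s^2}.$$

A real solution exists, because the first right-hand side is close to 1 and the second is at least $3/4$. The atoms have unit norm, and $|\alpha_j|,|\alpha_j'|\le1-1/(8m^{12})$.

Set $\mathbf y_0=(\mathbf b_0,m^{35},m^{22})$, let $\|\mathbf y-\mathbf y_0\|_\infty\le1$, and first take $L=1$. The bound on $|\alpha_j|$ shows that $E$ is admitted first, since $m^{23}/8$ dominates $m^{22}+\|\mathbf b\|$. The bound on $|\alpha_j'|$ shows that $E'$ is admitted second, since $m^{10}/8$ dominates $\lambda+\|\mathbf b\|$. The residual is then $(\mathbf b,\lambda,\lambda)$.

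For each state $\mathbf z$ of the auxiliary run, put $x_j=sz_j$. Choose the coefficients of $E,E'$ so that the residual is $(\theta,\lambda,\lambda)$. These two coefficients are positive, because $s\|\mathbf z\|_1=O(m^{16})$. Moreover,

$$\langle A_j,\mathbf r\rangle=\lambda+\frac{\langle d_j,\theta\rangle-c_j}{s}>0.$$

So the excesses in (1) are those in (7) divided by $s$. Both the selections and the subproblem optimality conditions carry over. The in-crowd algorithm therefore reproduces the moves of Lemmas B.3–B.5.

For general $L$, list each atom $L$ times consecutively. Copies of an active atom have zero excess, so Step 3) admits exactly the $L$ copies of the atom chosen above. The residuals are unchanged, and $T\ge\lfloor m/3\rfloor^k$.

Finally, $M=F+4k+2\le32(k+1)^2$, and there are at most $17(k+1)^2m^2\le17m^4$ distinct atoms. For large $m$ we have $\lfloor m/3\rfloor\ge(N/L)^{1/5}$. Since $p\le M$, we also have $k\ge\sqrt p/12$. Together these give $\lfloor m/3\rfloor^k\ge(N/L)^{\sqrt p/60}$. ∎

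*Remark:* If $\mathbf y=\mathbf y_0$ exactly, then $\xi$ starts at zero, and only the last item of each plane is needed. The same proof then gives $T\ge\lfloor m/3\rfloor^k$ with $p\le M=6k+2$. Without noise, the count can therefore be $(N/L)^{\Omega(p)}$.
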